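\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[boxed]{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ord}{\trianglerighteq}

\title{How Many Rounds Make a Temporary Exchange Stable?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the temporary exchange problem of Aziz and Lee, each agent ranks combinations of the house she borrows and the tenant who borrows hers, and the core can be empty. Since the houses are returned, the exchange can be held several times. We ask how many rounds are needed so that no coalition has an exchange of its own that each member prefers to every one of her rounds. If every round must be individually rational, the worst-case answer for $n$ agents is $\Theta(\sqrt n)$, and finding such rounds is NP-hard. If an agent may be given unacceptable outcomes in some of the rounds, the size of the market no longer matters: for arbitrary preferences six rounds suffice, and $35$ rounds that suffice can be computed in polynomial time.
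\end{abstract}

\section{Introduction}

In the housing market of \citet{ShSc74}, Top Trading Cycles (TTC) always finds a core stable allocation. \citet{AzLe18} observed that an owner who only lends her house also cares about her tenant. They showed that the core can then be empty, and that with ties it is NP-hard to decide whether it is. They restored stability for agents who all care predominantly about houses, or all predominantly about tenants. The same model was introduced as service exchange by \citet{LeTo18}. Later work has studied which preference restrictions guarantee a non-empty core \citep{KlMe23} or preserve the properties of TTC \citep{Wang26}.

We leave the preferences unrestricted and use another feature of the model. After a temporary exchange every house is back with its owner, so the same market can be cleared again. A home exchange club can announce one allocation for each of several holiday weeks. Call such a schedule \emph{stable} if no group of members can arrange an exchange among themselves that each of them prefers to her best week. A stable schedule with one round is a core stable allocation. With $n$ rounds stability is trivial, since each agent can choose one round. How many rounds are really needed?

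Comparing a deviation with the best of several solutions is the idea behind Condorcet winning sets \citep{ELS15} and the popular dimension of matchings \citep{CLN25}. The proof of Theorem~4.2 of the latter paper shows that two rounds suffice for roommates with strict preferences, that is, when only swaps are acceptable. For longer cycles, a lemma on digraphs by \citet{HLNT18} bounds the number of rounds by the logarithm of the number of cycles, which in the worst case does not improve on $n$. Another line of work restores stability by changing capacities \citep{NgVo18,Csaji25} or adding donors \citep{CsNg26}. We know of no earlier sublinear bound for our question.

\paragraph{Contributions}
The answer depends on whether an agent can refuse individual rounds.

We first require every round to be individually rational. We show that fewer than $8\sqrt n$ rounds always suffice, and that more than $\sqrt n/23$ can be necessary even under strict preferences. Finding such a schedule is NP-hard, whatever its length.

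We then drop the requirement. Stability still ensures that each agent's best round is acceptable to her, but her other rounds need not be. Now six rounds suffice for every instance. We also give a polynomial-time algorithm that uses at most $35$ rounds. Its output has a stronger property: every coalition contains a member whose best round is at least as good as \emph{anything} the coalition could offer her. When all outcomes are acceptable, both schedules are individually rational in every round. We do not determine the best constant, which lies between two and six.

Finally, for agents who assess houses and tenants separately, we combine the two trading cycle rules considered by Aziz and Lee with deferred acceptance. Under non-negative additive utilities this gives two rounds that are stable within a factor of two. With one round no finite factor can be guaranteed.

\section{Markets and schedules}

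An instance consists of agents $N=\{1,\dots,n\}$, where $i$ owns house $h_i$, and a weak order $\succsim_i$ for each agent over her \emph{outcomes}. An outcome of $i$ is either $(h_i,i)$, called \emph{staying home}, or a pair $(h_j,k)$ with $j,k\neq i$, in which $i$ gets $h_j$ and has tenant $k$. The pair $(h_j,k)$ \emph{names} $j$ and $k$, who may coincide. An outcome is \emph{acceptable} if it is at least as good as staying home. We write $[m]$ for $\{1,\dots,m\}$.

An \emph{allocation} is a bijection from agents to houses. We write $i\to j$ if $i$ gets $h_j$. An allocation thus splits into directed \emph{cycles}, with a loop for each agent who stays home. A cycle determines the outcomes of its members. A cycle or allocation is \emph{individually rational (IR)} if all its outcomes are acceptable.

A \emph{schedule} is a non-empty list of allocations, called \emph{rounds}. It is IR if every round is IR. A coalition \emph{blocks} a schedule if it can reallocate its own houses so that each member strictly prefers her new outcome to her outcome in every round. A schedule is \emph{stable} if no coalition blocks it. Each cycle of a blocking reallocation blocks by itself, so it is enough to consider blocking cycles, including loops.

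For each agent $i$, fix a linear order $\ord_i$ on the cycles through $i$ that refines her preferences. A cycle $D$ \emph{covers} a cycle $C$ if $D\ord_i C$ for some common member $i$. Every cycle covers itself, and of two intersecting cycles at least one covers the other. An allocation covers $C$ if one of its cycles does. A cycle that is covered by some round does not block.

\section{Individually rational rounds}

\subsection{An upper bound}

\begin{proposition}\label{prop:upper}
Every instance has a stable IR schedule with fewer than $8\sqrt n$ rounds.
\end{proposition}

Let $\mathcal C$ be the set of IR cycles. Only these can block an IR schedule, so it suffices to cover them. There may be exponentially many, so we measure progress by weights on agents instead of counting cycles. A vector $w\in\mathbb R_{\ge0}^N$ \emph{hits} a family $\mathcal D\subseteq\mathcal C$ if $w(C)=\sum_{i\in C}w_i\ge1$ for all $C\in\mathcal D$. Its \emph{total} is $w(N)$. We will draw rounds from minimax lotteries in phases of geometrically decreasing length, a scheme that \citet{JMW20} use for committee selection.

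For a lottery $\mu$ over IR allocations and $i\in C$, let $\mu_i(C)$ be the probability that the cycle $D$ containing $i$ satisfies $D\ord_i C$.

\begin{lemma}\label{lem:sample}
Draw $r$ allocations independently from $\mu$. Let $z_i$ be the maximum of $\mu_i(C)$ over the cycles $C\in\mathcal C$ through $i$ that no drawn allocation covers, with $z_i=0$ if there are none. Then $\mathbb E[z_i]\le 1/(r+1)$.
\end{lemma}

\begin{proof}
Fix $x\in(0,1]$. If $z_i\ge x$ is possible at all, let $C_x$ be the $\ord_i$-best cycle with $\mu_i(C_x)\ge x$. A draw that gives $i$ a cycle $D\ord_i C_x$ covers every $C$ with $\mu_i(C)\ge x$. Hence $\Pr[z_i\ge x]\le(1-x)^r$. Now integrate over $x$.
\end{proof}

The next lemma is Lemma~2.3 of \citet{HLNT18} in our setting, with their argument.

\begin{lemma}\label{lem:half}
Some lottery over IR allocations covers each $C\in\mathcal C$ with probability at least $1/2$.
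\end{lemma}

\begin{proof}
By the minimax theorem it suffices, given a distribution $\nu$ on $\mathcal C$, to find an IR allocation that covers half of its mass. Let $\mathcal D$ be the support of $\nu$. Since one of any two intersecting cycles covers the other,
\[
\sum_{D\in\mathcal D}\nu(D)\,\nu\{C\in\mathcal D: D\text{ covers }C\}
\ \ge\ \frac12\sum_{D\in\mathcal D}\nu(D)\,\nu\{C\in\mathcal D: D\text{ meets }C\}.
\]
So some $D\in\mathcal D$ covers at least half of the mass that it meets in $\mathcal D$. Select it, delete from $\mathcal D$ all cycles that meet it, and repeat until $\mathcal D$ is empty. The selected cycles are disjoint and cover at least half of the mass. All other agents stay home.
\end{proof}

\begin{lemma}\label{lem:halve}
Let $w$ have total $W$ and hit a non-empty family $\mathcal D\subseteq\mathcal C$. Then there are fewer than $4W$ IR allocations such that the members of $\mathcal D$ they leave uncovered are hit by a vector of total at most $W/2$.
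\end{lemma}

\begin{proof}
For $C,D\in\mathcal D$ let
\[
K(D,C)=\frac{w(\{i\in C\cap D: D\ord_i C\})}{w(C)}.
\]
Given a distribution $\nu$ on $\mathcal D$, put $y_i=\sum_{C\ni i}\nu(C)/w(C)$, so that $\sum_i w_iy_i=1$. Then
\[
\sum_{C,D}\nu(C)\nu(D)K(D,C)
\ \ge\ \sum_i w_i\sum_{\substack{C,D\ni i\\ D\ord_i C}}\frac{\nu(C)\nu(D)}{w(C)w(D)}
\ \ge\ \frac12\sum_i w_iy_i^2\ \ge\ \frac1{2W}.
\]
The three steps use $w(D)\ge1$, the linearity of $\ord_i$, and the Cauchy--Schwarz inequality. By the minimax theorem there is a random $D\in\mathcal D$ with $\mathbb E[K(D,C)]\ge1/(2W)$ for every $C\in\mathcal D$. Let $\mu$ carry out $D$ and leave everyone else at home. Then
\[
\sum_{i\in C}w_i\,\mu_i(C)\ \ge\ \frac{w(C)}{2W}\ \ge\ \frac1{2W}\qquad\text{for all }C\in\mathcal D.
\]
Draw $r=\lceil4W\rceil-1$ allocations from $\mu$ and set $w_i'=2Ww_iz_i$. By the last display, $w'$ hits every uncovered member of $\mathcal D$. By Lemma~\ref{lem:sample}, its expected total is at most $2W^2/(r+1)\le W/2$. Some draw attains this bound.
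\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
The lottery of Lemma~\ref{lem:half} satisfies $\sum_{i\in C}\mu_i(C)\ge1/2$ for all $C\in\mathcal C$. Draw $\lceil4\sqrt n\rceil-1$ rounds from it. The vector $2z$ hits all uncovered cycles, and by Lemma~\ref{lem:sample} its total $W_0$ is at most $\sqrt n/2$ for some draw. Apply Lemma~\ref{lem:halve} repeatedly while uncovered cycles remain. The process ends, because a vector of total less than one hits no cycle. It adds at most $4W_0(1+\frac12+\frac14+\cdots)\le4\sqrt n$ rounds.
\end{proof}

\subsection{A lower bound}

\begin{proposition}\label{prop:lower}
For every $n$ there is an instance with $n$ agents and strict preferences in which every stable IR schedule has more than $\sqrt n/23$ rounds.
\end{proposition}

In our instance any two IR cycles other than loops intersect, so each round contains at most one of them. Each such cycle divides a fixed budget among its members. A few cycles cannot spend much everywhere, and a new cycle will outbid them wherever it meets them. The difficulty is to enforce the budget with few agents, each of whom sees only her two neighbours.

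Fix $r\ge1$, and let $m=4r$ and $L=128r$. The agents are
\begin{itemize}
\item a \emph{junction} $v_{a,b}=v_{b,a}$ for all $a,b\in[m]$, including $a=b$;
\item a \emph{counter} $u_{t,y}$ for each \emph{layer} $t\in[m]$ and each $y\in[L]$.
\end{itemize}
There are $2r(4r+1)+512r^2\le(23r)^2$ agents. For $a,t\in[m]$ let $\pi_{a,t}$ be a permutation of $[L]$, to be chosen below, and write $u(a,t,\beta)=u_{t,\pi_{a,t}(\beta)}$. The \emph{route} with \emph{address} $a\in[m]$ and integer \emph{readings} $0=\beta_0<\beta_1<\dots<\beta_m\le L$ is the cycle
\[
v_{a,1}\to u(a,1,\beta_1)\to v_{a,2}\to u(a,2,\beta_2)\to\cdots\to v_{a,m}\to u(a,m,\beta_m)\to v_{a,1}.
\]
Its \emph{bid} at $v_{a,t}$ is $\beta_t-\beta_{t-1}$. The bids of a route add up to at most $L$.

A junction can infer the bid from her outcome. The layer of her successor gives $t$, her own label then gives $a$, and her neighbours give $\beta_t$ and, if $t>1$, $\beta_{t-1}$. We may therefore define preferences as follows. Each agent ranks first the outcomes that she has on some route, then staying home, then everything else. Within the first group, junctions prefer higher bids. All remaining ties are broken arbitrarily.

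\begin{lemma}\label{lem:routes}
Every IR allocation consists of loops and at most one route.
\end{lemma}

\begin{proof}
A single arc of a route determines the address. Indeed, if its counter is in layer $t$, then its junction is $v_{a,t}$ when the arc enters the counter and $v_{a,t+1}$ when it leaves it, with layers read modulo $m$.

On an IR cycle other than a loop, any two consecutive arcs lie on a common route. So all its arcs have the same address $a$. The cycle therefore visits $v_{a,1},\dots,v_{a,m}$ in this cyclic order, once each, with a counter of layer $t$ after $v_{a,t}$. The readings increase because the junctions' outcomes are acceptable. Hence the cycle is a route. Finally, routes with addresses $a$ and $b$ share the agent $v_{a,b}$.
\end{proof}

Counters are shared between addresses, so the new route must avoid the counters that a schedule uses. We choose the permutations to make this cheap. Let $F=(F_1,\dots,F_m)$ be a tuple of $r$-element subsets of $[L]$. We say that $F$ \emph{jams} address $a$ if there are a set $Z\subseteq[L]$ of size $32r$ and a non-decreasing map $t:Z\to[m]$ such that $\pi_{a,t(\beta)}(\beta)\in F_{t(\beta)}$ for all $\beta\in Z$.

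\begin{lemma}\label{lem:jam}
The permutations can be chosen so that every $F$ jams fewer than $r$ addresses.
\end{lemma}

\begin{proof}
Choose them uniformly and independently, and fix $F$ and $a$. There are at most $2^{128r}$ sets $Z$, and at most $2^{32r+m}=2^{36r}$ non-decreasing maps on each. A given pair $(Z,t)$ satisfies the condition with probability at most $(r/L)^{32r}=2^{-224r}$. Thus $a$ is jammed with probability at most $2^{-60r}$, independently for different $a$. The probability that $F$ jams at least $r$ addresses is at most $2^{4r-60r^2}$. The number of tuples $F$ is $\binom{128r}{r}^{4r}\le(128e)^{4r^2}\le2^{36r^2}$. Since $2^{4r-24r^2}<1$, a suitable choice exists.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $r=\lfloor\sqrt n/23\rfloor$. If $r=0$ there is nothing to prove. Otherwise take the instance above with the permutations of Lemma~\ref{lem:jam}, and pad it to $n$ agents with agents who accept only staying home.

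Consider an IR schedule with at most $r$ rounds. By Lemma~\ref{lem:routes} it contains at most $r$ routes. Choose $F$ so that $y\in F_t$ whenever $u_{t,y}$ lies on one of them. Call an address \emph{fresh} if no scheduled route has it. For fresh $a$, let $d_t(a)$ be the largest scheduled bid at $v_{a,t}$, or $0$ if there is none, and let $d(a)=\sum_t d_t(a)$. A junction on a scheduled route has at most one fresh index, so
\[
\sum_{a\text{ fresh}}d(a)\le rL.
\]
Hence fewer than $2r$ fresh addresses have $d(a)>L/2$. At most $r$ addresses are not fresh, and fewer than $r$ are jammed. As $m=4r$, some address $a$ is fresh, is not jammed, and has $d(a)\le64r$.

We build a route with address $a$. For $t=1,\dots,m$, try the integers $\beta>\beta_{t-1}+d_t(a)$ in increasing order. Skip $\beta$ if $\pi_{a,t}(\beta)\in F_t$, and let $\beta_t$ be the first value that is not skipped. As long as fewer than $32r$ values have been skipped in total, the value being tried is at most
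\[
d(a)+m+32r\le100r<L.
\]
The number of skipped values never reaches $32r$, because these values and their layers would show that $a$ is jammed. So the procedure yields a route.

The counters on this route stay home in every round of the schedule. Each junction $v_{a,t}$ on it receives a bid larger than $d_t(a)$. Hence the route blocks the schedule.
\end{proof}

The proof of Proposition~\ref{prop:upper} uses nothing about cycles except that they are sets of agents ranked by their members. Also, a route is determined by its members. Both bounds therefore hold for general hedonic games as well, with partitions in place of allocations.

\subsection{Complexity}

\begin{proposition}
Finding a stable IR schedule, with any number of rounds, is NP-hard even under strict preferences.
\end{proposition}

\begin{proof}
We reduce from {\sc Directed Hamiltonian Cycle}. Given a loopless digraph $(V,E)$ with $|V|=s$, take the agents $V\cup(E\times\mathbb Z_s)$. Agent $(uv,t)$ prefers to staying home only the outcome with tenant $u$ and the house of $v$. Agent $v\in V$ prefers to staying home only the outcomes with a tenant $(uv,t)$ and the house of an agent $(vw,t+1)$. The preferences are completed to strict orders arbitrarily.

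An IR cycle other than a loop traces a simple cycle of the digraph whose length is divisible by $s$, that is, a Hamiltonian cycle. Conversely, a Hamiltonian cycle gives a cycle that blocks every schedule without trade. So a stable IR schedule involves some trade if and only if the digraph is Hamiltonian.
\end{proof}

\section{Unrestricted rounds}

We now allow arbitrary allocations as rounds. An agent can then be given a particular outcome by fixing just two arcs, regardless of how the rest of her cycle is completed.

\subsection{Promises}

A \emph{promise profile} specifies one outcome $o_i$ for each agent $i$. The promises need not be compatible with each other. The profile is \emph{unblocked} if no cycle gives each of its members $i$ an outcome strictly better than $o_i$. It has \emph{load} $c$ if each house is promised to at most $c$ agents other than its owner, and each agent is promised as a tenant to at most $c$ other agents. A schedule \emph{keeps} the profile if each $i$ has outcome $o_i$ in some round. A schedule that keeps an unblocked profile is stable.

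\begin{lemma}\label{lem:colour}
A profile of load $c$ is kept by a schedule with at most $2c+3$ rounds, which can be found in polynomial time. A profile of load $2$ is kept by a schedule with at most six rounds.
\end{lemma}

\begin{proof}
Each agent $i$ has two \emph{resources}: her house, and herself as a tenant. The promise $(h_j,k)$ to $i$ uses the houses $h_i,h_j$ and the tenants $i,k$. Join two agents in a graph $G$ if their promises use a common resource. The promises of an independent set of $G$ prescribe a partial bijection from agents to houses, which extends to an allocation. It is thus enough to colour $G$ properly.

Let $A\subseteq N$. For a resource $\rho$, let $c_\rho\le c$ be the number of agents in $A$, other than its owner, who use it. Then $\sum_\rho c_\rho\le2|A|$, and the number of edges of $G[A]$ is at most
\begin{equation}\label{eq:edges}
\sum_\rho\binom{c_\rho+1}{2}\ \le\ \frac{c+1}{2}\sum_\rho c_\rho\ \le\ (c+1)|A|.
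\end{equation}
Every non-empty subgraph therefore has a vertex of degree at most $2c+2$, and greedy colouring uses at most $2c+3$ colours.

Now let $c=2$, and suppose that $A$ is a minimal set for which $G[A]$ is not $6$-colourable. Then $G[A]$ is connected and has minimum degree at least six. By \eqref{eq:edges} it is $6$-regular, and equality holds throughout \eqref{eq:edges}. By the theorem of \citet{Brooks41}, a connected $6$-regular graph is $6$-colourable unless it is $K_7$, so $|A|=7$. Equality means that all seven agents are promised another agent's house, and that each $c_\rho$ is $0$ or $2$. Summing $c_\rho$ over the houses shows that seven is even, a contradiction.
\end{proof}

\subsection{Six rounds}

\begin{proposition}\label{prop:six}
Every instance has a stable schedule, not necessarily IR, with at most six rounds.
\end{proposition}

We use the following consequence of Scarf's lemma, due to \citet{AhFl03}. Suppose that each vertex $i$ of a finite hypergraph, in which parallel edges are allowed, has a linear order $\ord_i$ on the edges containing it. Then there are edge weights $x\ge0$ such that $\sum_{D\ni i}x_D\le1$ for all $i$, and every edge $C$ contains a vertex $i$ with $\sum_{D\ord_i C}x_D=1$. We round such weights by the method of \citet{NPV16}, and include the short rounding argument.

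\begin{proof}
Apply the cited result to the hypergraph of all cycles. The condition for the loop at $i$ gives $\sum_{D\ni i}x_D=1$. Let $y_{i,o}$ be the total weight of the cycles that give $i$ outcome $o$.

Every profile with $y_{i,o_i}>0$ for all $i$ is unblocked. Indeed, each cycle $C$ has a member $i$ such that all cycles $D\ni i$ of positive weight satisfy $D\ord_i C$. By Lemma~\ref{lem:colour} it remains to find such a profile of load $2$.

Say that the variable $y_{i,(h_j,k)}$ with $j,k\ne i$ \emph{requests} the house $h_j$ and the tenant $k$. The vector $y\ge0$ satisfies two kinds of constraints:
\begin{itemize}
\item the variables of each agent sum to $1$;
\item the variables that request a given resource sum to at most $1$.
\end{itemize}
The second holds because a cycle requests a resource at most once, and only if it contains the owner.

Initially all resource constraints are \emph{active}. Repeat the following. Move to a vertex of the polytope given by non-negativity, the agent constraints and the active constraints, and permanently delete the variables equal to zero. (The initially zero variables are deleted at the start.) If the vertex is integral, stop. Otherwise deactivate an active resource that at most two remaining variables request. If this is always possible, the process ends with a profile of load $2$.

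Suppose, then, that at a non-integral vertex every active resource is requested by at least three variables. Let each variable of value $\xi$ pay $\xi$ to its agent and $(1-\xi)/2$ to each resource that it requests and whose constraint is active and tight. A variable pays at most $1$. An agent receives $1$. A tight active resource with $s\ge3$ variables receives $(s-1)/2\ge1$. So there are at most as many tight constraints as variables.

At a vertex with all variables positive, the tight constraints have rank equal to the number of variables. Hence they are linearly independent, and every variable pays exactly $1$. Thus each fractional variable lies in exactly two tight active resource constraints. A variable of value $1$ lies in none, and it is the only variable of its agent. The sum of the tight active resource rows is therefore twice the sum of the rows of the agents who have fractional variables. This contradicts linear independence.
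\end{proof}

\subsection{A polynomial-time algorithm}

The proof above does not give an efficient algorithm, since it applies Scarf's lemma to exponentially many cycles. With more rounds we can avoid the lemma altogether.

\begin{proposition}\label{prop:alg}
For every instance, a stable schedule, not necessarily IR, with at most $35$ rounds can be computed in polynomial time. In this schedule, every non-empty coalition $S$ has a member whose best round is at least as good as each of her outcomes that names only members of $S$.
\end{proposition}

TTC is stable because it sorts the agents into levels, and each agent gets her favourite house among those at her own level or below. Algorithm~\ref{alg} constructs such levels for pairs, by raising the agents who are in demand.

Each agent $j$ has $16$ \emph{slots}. Each slot carries an integer \emph{stamp}, and the \emph{level} $\ell(j)$ is one more than the smallest stamp among the slots of $j$. An agent either holds a promise or is \emph{waiting}. A promise occupies one slot of each other agent that it names. When a promise is \emph{cancelled}, its holder becomes waiting and its slots are vacated, but their stamps do not change.

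\begin{algorithm}[ht]
\caption{Promises by rising levels}\label{alg}
\begin{algorithmic}[1]
\STATE Set all stamps to $-1$ and let all agents be waiting.
\WHILE{some agent $i$ is waiting}
\STATE Promise $i$ a best outcome $o_i$ among those that name only agents of level at most $\ell(i)$. Staying home is always such an outcome.
\FOR{each agent $j\ne i$ named by $o_i$}
\STATE Take a slot of $j$ with the smallest stamp. Cancel the promise that occupies it, if any.
\STATE Let $o_i$ occupy this slot, and set its stamp to $\ell(i)$.
\STATE If $\ell(j)$ has increased, cancel the promise held by $j$, if any.
\ENDFOR
\ENDWHILE
\RETURN $(o_1,\dots,o_n)$
\end{algorithmic}
\end{algorithm}

The slot taken in line~5 has stamp $\ell(j)-1<\ell(i)$. So line~6 strictly increases a stamp, and levels never decrease. By line~7, an agent who holds a promise still has the level at which she obtained it. This level is the stamp on the slots that her promise occupies.

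\begin{lemma}\label{lem:time}
Algorithm~\ref{alg} stops after $O(n\log n)$ iterations.
\end{lemma}

\begin{proof}
Consider the potential
\[
\Phi=\sum_{i\text{ waiting}}4^{\ell(i)}+\sum_{j\in N}\Psi_j,
\qquad
\Psi_j=\sum_{\text{slots }s\text{ of }j}\ \sum_{t=\ell(j)}^{\operatorname{stamp}(s)}4^{t-1},
\]
where empty sums are zero. Initially $\Phi=n$. We show that no iteration increases $\Phi$.

Let $i$ be the chosen agent and $\ell=\ell(i)$. Line~3 decreases $\Phi$ by $4^\ell$. Consider an agent $j$ in the inner loop, with level $q\le\ell$. The promise cancelled in line~5, if any, belongs to an agent of level $q-1$, which adds $4^{q-1}$ to $\Phi$. Raising the stamp from $q-1$ to $\ell$, with the level of $j$ held fixed for the moment, adds $\sum_{t=q}^{\ell}4^{t-1}$. Together these add at most
\[
4^{q-1}+\frac{4^\ell-4^{q-1}}3\ =\ \frac{4^\ell}3+\frac23\,4^{q-1}\ \le\ \frac{4^\ell}2 .
\]
Now update the level of $j$. If it rises to $q'>q$, then all $16$ stamps of $j$ are at least $q'-1$. The term $t=q'-1$ disappears for each slot, so $\Psi_j$ falls by at least $16\cdot4^{q'-2}=4^{q'}$. This pays for $j$ waiting at her new level. The inner loop runs at most twice, so $\Phi$ does not increase.

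Thus $4^{\ell(i)}\le n$ whenever $i$ is chosen, and no stamp exceeds $\log_4n$. Line~6 is executed at most $16n(1+\log_4n)$ times, and each execution is accompanied by at most two cancellations. The number of iterations is at most $n$ plus the number of cancellations.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:alg}]
When the algorithm stops, every agent holds a promise and is named by the promises of at most $16$ other agents. By Lemmas~\ref{lem:colour} and~\ref{lem:time}, we obtain in polynomial time a schedule with at most $35$ rounds that keeps these promises.

Let $i$ be a member of $S$ with the highest final level. When she obtained her final promise she already had this level, and no member of $S$ had a higher one. So $o_i$ is at least as good as each of her outcomes that names only members of $S$. In particular, $S$ does not block.
\end{proof}

The last property also rules out deviations that last several rounds: whatever $S$ does with its own houses, the best round of $i$ does not improve.

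\section{Separate rankings of houses and tenants}

Suppose now, as in the responsive setting of \citet{AzLe18}, that each agent has one weak order over all houses and another over all tenants, including her own house and herself. Such an agent may not care whether her best house and her best tenant come in the same round. If so, two rounds are enough.

\begin{proposition}\label{prop:two}
From the separate rankings one can compute in polynomial time two allocations, not necessarily IR, with the following property. Every cycle has a member for whom its house is no better than the better of her two houses, and its tenant is no better than the better of her two tenants.
\end{proposition}

\begin{proof}
Break ties arbitrarily. Let $h_{\sigma(i)}$ be the house of $i$ under TTC on the house rankings. Let $\tau(j)$ be the tenant of $j$ under TTTC, the rule of Aziz and Lee that runs TTC on the tenant rankings. Both $\sigma$ and $\tau$ are permutations. No cycle gives all its members better houses than $\sigma$, as the member removed first by TTC shows. Likewise, no cycle gives all its members better tenants than $\tau$.

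Form a marriage market between agents and houses, in which $h_j$ ranks agents as $j$ ranks tenants. Allow the pair $(i,h_j)$ only if $i$ prefers $h_j$ to $h_{\sigma(i)}$ and $j$ prefers $i$ to $\tau(j)$. Compute a stable matching $M$ by deferred acceptance \citep{GaSh62}. Let $f(i)$ be the house matched to $i$, or $h_{\sigma(i)}$ if there is none. Let $g(j)$ be the agent matched to $h_j$, or $\tau(j)$ if there is none.

Suppose that a cycle gives each member $i$ a better house than $f(i)$ or a better tenant than $g(i)$. Let $A$ be the set of members who get a better house. By the property of $\tau$, the set $A$ is non-empty. By the property of $\sigma$, it is not the whole cycle. So the cycle has an arc $i\to j$ with $i\in A$ and $j\notin A$. Then $(i,h_j)$ is an allowed pair that blocks $M$, a contradiction.

It remains to schedule the pairs $(i,f(i))$ and $(g(j),h_j)$. Apart from $(i,f(i))$, agent $i$ can occur only in the pair $(i,h_j)$ with $\tau(j)=i$. By symmetry, each house also occurs in at most two pairs. A bipartite graph of maximum degree two splits into two matchings, and each of them extends to an allocation.
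\end{proof}

Call utilities \emph{additive} if each agent's utility is a non-negative value for her house plus a non-negative value for her tenant. A schedule is \emph{$\alpha$-stable} if no cycle gives each member more than $\alpha$ times her average utility over the rounds.

\begin{proposition}
Under additive utilities, a $2$-stable schedule with two rounds, not necessarily IR, can be computed in polynomial time. For every $\alpha\ge1$, some instance with four agents and additive utilities has no $\alpha$-stable schedule with one round.
\end{proposition}

\begin{proof}
The member provided by Proposition~\ref{prop:two} gets from the cycle at most her total utility over the two rounds. This proves the first claim.

For the second, let $B>2\alpha$, and let the non-zero values be as follows.
\[
\begin{array}{llll}
1: & \text{house } h_2:\ B^3, & \text{tenant } 3:\ B^2\\
2: & \text{house } h_3:\ B^3, & \text{tenant } 1:\ B^2\\
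3: & \text{tenant } 1:\ B^3, & \text{house } h_2:\ B^2, & \text{tenant } 4:\ B\\
4: & \text{house } h_3:\ 1
\end{array}
\]
Given an allocation, use the first case that applies.
\begin{itemize}
\item If $1\to3$, agent $1$ has at most $B^2$ and agent $2$ has $0$. Let them swap.
\item If $3\to2$, agent $1$ has $0$ and agent $3$ has at most $2B^2$. Let them swap.
\item If $2\to3$, agents $3$ and $4$ both have $0$. Let them swap.
\item Otherwise, agent $2$ has at most $B^2$ and agent $3$ has at most $B$. Let them swap.
\end{itemize}
In each case the swap gives both agents more than $\alpha$ times their utility.
\end{proof}

\section{Conclusions}

Repeating a temporary exchange restores stability, judged by each agent's best round, without any restriction on preferences. The number of rounds needed is governed by the right to refuse. It is $\Theta(\sqrt n)$ in the worst case if agents can refuse any round, and at most six if they commit to the whole schedule.

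The exact constant for unrestricted rounds remains open. Instances with an empty core need two rounds, and we know of no instance that needs three. It would also be useful to narrow the gap between the six rounds that exist and the $35$ that we can compute efficiently. Lastly, our lower bound relies on agents whose acceptable houses depend on their tenant. Does a constant number of individually rational rounds suffice when preferences are responsive?

\end{document}
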